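# THE ITERATION COMPLEXITY OF PRIMAL-DUAL INTERIOR-POINT METHODS THAT SEE ONLY APPROXIMATE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic primal-dual interior-point methods for linear optimization that start on the central path and see only the iterates and the maximal step sizes, with componentwise relative error $\eta$. The diagonal blocks of the Newton matrix carry unseen relative errors $\gamma$, and all errors are worst-case. For $\eta\le\gamma\le10^{-4}$ we give a large-update algorithm, based on a new kernel function, with an $\mathcal O(n^{1/2+2\eta}\log(n/\epsilon))$ iteration bound. When $\eta=\mathcal O(1/\log n)$, this removes the factor $\log n$ from the known bound for robust interior-point methods. We then prove that a loss in the exponent is unavoidable. For $1/\log n\le\eta\le\gamma\le10^{-4}$, the optimal number of iterations for halving the duality gap is $n^{1/2+\Theta(\eta/\log(1/\gamma))}$, up to powers of $\log n$. Thus, at fixed precision, no method of this type has a $\sqrt n(\log n)^{\mathcal O(1)}$ bound, whatever its kernel function.

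2020 *Mathematics subject classification*: primary 90C05; secondary 90C51, 90C60.

*Keywords and phrases*: robust interior-point method, kernel function, large-update method, complexity, lower bound.

## 1. Introduction

We consider the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, together with its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

We ask how accurately a primal-dual interior-point method (IPM) must know its own iterates in order to converge in about $\sqrt n$ iterations.

Peng *et al.* [18] and Bai *et al.* [3, 4] showed that steep kernel functions bring the bound for large-update methods down to $\mathcal O(\sqrt n\log n\log(n/\epsilon))$. Cho, Cho and Lee [7] reached this bound with a doubly exponential kernel whose steepness parameter is of order $\log n$. Such a kernel is very sensitive. Near $t=1$, a relative error $\eta$ in its argument changes the derivative of its barrier term by a factor $n^{\Theta(\eta)}$. This raises the question of whether every fast method has a similar sensitivity.

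The same question arises for *robust* IPMs [5, 6, 8, 14], which underlie many of the fastest known algorithms for LO and network flows. These store the iterates implicitly and work from componentwise approximations. In the formulation of Lee and Vempala [14], the Newton matrix may have a small constant relative error $\gamma$, and the right-hand side is computed from data with error $\eta=\mathcal O(1/\log n)$. An exponential potential then gives $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ iterations, the best bound known to us in this setting. The $\mathcal O(\sqrt n\log(n/\epsilon))$ methods of Ai and Zhang [1] and Gondzio [11] form the right-hand side from the exact iterate, as does the partial updating technique of Karmarkar [12].

We show that the logarithm in the iteration bound can be removed, while the logarithm in the precision essentially cannot. For $\eta\le\gamma\le10^{-4}$ and $\eta=\mathcal O(1/\log n)$, our large-update algorithm takes $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations from a centred start. More generally, let $\mathcal T(n,\eta,\gamma)$ be the worst-case number of iterations that the best method needs to halve the duality gap. For large $n$ and $1/\log n\le\eta\le\gamma\le10^{-4}$, we prove

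$$\frac{n^{1/2+10^{-4}\eta/\log(1/\gamma)}}{\log^6n}\le\mathcal T(n,\eta,\gamma)=\mathcal O\big(\gamma^{-1/3}\,n^{1/2+10\eta/\log(1/\gamma)}\big).\tag{1.3}$$

The lower bound allows arbitrary right-hand sides, unlimited memory and an approximate ratio test, and it imposes no neighbourhood. It assumes that the errors are worst-case and that the method is deterministic and sees neither the problem data, nor the matrix errors, nor the search directions. It is asymptotic, with constants far outside the practical range.

Earlier lower bounds [2, 9, 20] concern exact data, for which $\mathcal O(\sqrt n)$ iterations always suffice to halve the gap. Viewing path following as a game against observation errors is due to Lee and Sidford [13]. Our direction has a gap-reducing part and a nonnegative correcting part, as in [1]. Our adversary is a resisting oracle in the sense of [16], and its shrinking sets of coordinates resemble those used for the cup game [10].

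Section 2 defines the class of methods. Section 3 introduces the kernel function, and Section 4 analyses the resulting algorithm. The lower bound is proved in Section 5.

Products, quotients, powers, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $\mathbf 1_i$ for the $i$th unit vector, $v_{\min}$ for the least component of $v$, and $P^t$ for column $t$ of a matrix $P$. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\operatorname{dist}$ is Euclidean distance.

## 2. Preliminaries

We assume that a strictly feasible point with $xs=e$ is given, as can be arranged by self-dual embedding [19]. A primal-dual IPM chooses a vector $r$ and solves

$$A\Delta x=0,\quad A^T\Delta y+\Delta s=0,\quad \tilde s\Delta x+\tilde x\Delta s=r\tag{2.1}$$

with $(\tilde x,\tilde s)=(x,s)$. For any positive $\tilde x,\tilde s$, the solution is unique and satisfies $\Delta x^T\Delta s=0$. Let $\alpha_{\max}\in(0,\infty]$ be the largest step size that keeps $x$ and $s$ nonnegative. For $0<\eta\le\gamma\le1/2$, we study the following scheme.

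**Generic robust primal-dual algorithm for LO**

> **repeat**
>
> (a) the method is shown $\bar x,\bar s$ with $|\bar x-x|\le\eta x$ and $|\bar s-s|\le\eta s$;
>
> (b) the method chooses $r\in\mathbf R^n$;
>
> (c) system (2.1) is solved for some $\tilde x,\tilde s$ with $|\tilde x-x|\le\gamma x$ and $|\tilde s-s|\le\gamma s$;
>
> (d) the method is shown $\bar\alpha\in[(1-\eta)\alpha_{\max},(1+\eta)\alpha_{\max}]$ and chooses $\alpha>0$;
>
> (e) $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

A *robust method* is a deterministic rule for (b) and (d) that may depend on $m,n,\eta,\gamma$ and on everything shown so far. It *fails* if a component of $x$ or $s$ becomes nonpositive. We define $\mathcal T(n,\eta,\gamma)$ as the least number of iterations within which some robust method reaches $x^Ts\le n/2$ without failing, for every problem with $n$ variables, every start with $xs=e$, and all admissible errors.

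Suppose that a direction satisfies the first two equations of (2.1). Considering each coordinate separately, as in the Oettli–Prager criterion [17], we see that it can occur in (c) exactly when

$$|s\Delta x+x\Delta s-r|\le\gamma\,(s|\Delta x|+x|\Delta s|).\tag{2.2}$$

For a barrier parameter $\mu>0$, we put

$$v:=\sqrt{xs/\mu},\quad\bar v:=\sqrt{\bar x\bar s/\mu},\quad d_x:=v\Delta x/x,\quad d_s:=v\Delta s/s.$$

Then $|\bar v-v|\le\eta v$ and $d_x^Td_s=0$.

REMARK 2.1. The kernel-based algorithms of [4, 7, 18] become robust methods when $v$ is replaced by $\bar v$. This holds for every kernel, threshold and update parameter, and for both the default step size and a fixed fraction of $\bar\alpha$.

## 3. The new kernel function

For $q\ge2$ and $\lambda>0$, consider the Moreau envelope [15] of a power barrier,

$$\varphi_\lambda(t):=\min_{h>-t}\Big\{\frac{h^2}2+\frac{\lambda(t+h)^{1-q}}{q-1}\Big\},\quad t>0.$$

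The minimizer $h_\lambda(t)$ is the positive root of

$$h\,(t+h)^q=\lambda,\tag{3.1}$$

and $\varphi_\lambda'=-h_\lambda$. As $\lambda$ runs from $0$ to $\infty$, this root increases continuously from $0$ to $\infty$. For $0<\rho<1$, our kernel function is

$$\psi(t):=\rho\,\frac{(t-1)^2}2+(1-\rho)\varphi_\lambda(t).\tag{3.2}$$

Like the kernel of [3], it stays finite as $t\to0$. It serves only to define the search direction, so we do not normalize it at $t=1$. The parameter $\lambda$ will be chosen afresh in each iteration.

Proximity is measured by the distance to the set

$$K:=\Big\{z>0:\sum_{i=1}^nz_i^{1-q}\le n\Big\}.$$

We also put $\ell:=n^{-1/(q-1)}$ and $\omega:=\exp(-3q\eta)$. The set $K$ is closed and convex, contains $e$, and satisfies $tK\subseteq K$ for $t\ge1$. Every $z\in K$ has $z_{\min}\ge\ell$.

Equation (3.1) evaluates the barrier gradient at the end of the step. As a result, the next lemma involves no second derivative and no restriction on the length of $h$. This is what saves the factor $\log n$.

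LEMMA 3.1. *Let $h:=h_\lambda(\bar v)$. If $\operatorname{dist}(v,K)\le\omega\|h\|$, then $v+h\in K$.*

PROOF. Put $u:=v+h$ and $G:=u^{-q}$. Since $h>0$, the components of $(\bar v+h)/u$ lie in $[1-\eta,1+\eta]$. By (3.1),

$$(1-\eta)^qh\le\lambda G\le(1+\eta)^qh,$$

and so

$$G^Th\ge\Big(\frac{1-\eta}{1+\eta}\Big)^q\|G\|\|h\|\ge\omega\|G\|\|h\|.$$

Let $z$ be the point of $K$ nearest to $v$. Convexity gives

$$\sum_iz_i^{1-q}-\sum_iu_i^{1-q}\ge(q-1)\,G^T(h+v-z)\ge0.$$

Hence $u\in K$. □

## 4. Complexity analysis

In this section we assume that $\omega\ge200\gamma$, so that $\gamma\le1/200$. Let

$$\beta:=\omega\ell/500,\qquad\rho:=3\beta/\sqrt n.$$

The algorithm starts with $\mu=1$. Each outer iteration halves $\mu$ and then makes $\lceil2/\rho\rceil$ inner iterations. An inner iteration chooses $\lambda$ so that $h:=h_\lambda(\bar v)$ has norm $\beta$, and takes

$$g:=-\psi'(\bar v)=\rho(e-\bar v)+(1-\rho)h,\qquad r:=2\mu\bar vg,\qquad\alpha:=1.\tag{4.1}$$

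Thus the algorithm uses only $\bar v$. We write $v_+$ for the value of $v$ after the step, and $d:=|d_x|+|d_s|$.

LEMMA 4.1. *If $r=2\mu\bar vg$ with $\|g\|\le v_{\min}/10$, then the full step is strictly feasible, $\|d\|\le3\|g\|$, and*

$$|v_+-v-g|\le\Big(1.1\gamma+\frac{\|g\|}{3v_{\min}}\Big)d.$$

PROOF. Dividing (2.2) by $\mu v$ gives $|d_x+d_s-2g\bar v/v|\le\gamma d$. Hence $|g|\le0.52\,d$ and

$$|(d_x+d_s)/2-g|\le\gamma d/2+\eta|g|\le1.1\gamma d.\tag{4.2}$$

By orthogonality, $D:=\|d_x+d_s\|=\|d_x-d_s\|$ satisfies $\|d\|\le\sqrt2D$. So (4.2) yields $D\le2.1\|g\|$ and $\|d\|\le3\|g\|$. In particular, $v+d_x$ and $v+d_s$ are at least $0.79v$, which proves strict feasibility.

The vector $v_+$ is the geometric mean of $v+d_x$ and $v+d_s$. Comparing it with their arithmetic mean, we get

$$0\le v+\frac{d_x+d_s}2-v_+\le\frac{(d_x-d_s)^2}{6.32\,v}\le\frac{\|g\|}{3v_{\min}}\,d.$$

Together with (4.2), this gives the last assertion. □

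LEMMA 4.2. *Suppose that $\operatorname{dist}(v,K)\le\omega\beta$ and $\|v\|\le3\sqrt n$. Then the step (4.1) is strictly feasible, and*

$$\operatorname{dist}(v_+,K)\le\omega\beta/2,\qquad\|v_+\|-\tfrac32\sqrt n\le(1-\rho)\big(\|v\|-\tfrac32\sqrt n\big).$$

PROOF. We have $v_{\min}\ge0.998\ell$ and $\|e-\bar v\|\le(n+\|\bar v\|^2)^{1/2}\le3.2\sqrt n$. Therefore $\|g\|\le11\beta\le v_{\min}/10$.

By Lemma 3.1 and convexity, $u:=(1-\rho)(v+h)+\rho e$ lies in $K$. Since $v+g=u+\rho(v-\bar v)$, Lemma 4.1 gives

$$|v_+-u|\le B:=\rho\eta v+(1.1\gamma+\omega/136)\,d,\qquad\|B\|\le(46\gamma+0.243\omega)\beta.\tag{4.3}$$

Thus $\|B\|\le\omega\beta/2$. Finally,

$$\|v_+\|\le(1-\rho)\|v\|+\rho\sqrt n+\tfrac32\beta=(1-\rho)\|v\|+\tfrac32\rho\sqrt n.\qquad\square$$

THEOREM 4.3. *Let $q\ge2$, $\omega\ge200\gamma$ and $0<\epsilon\le n/2$. For all admissible errors, the algorithm does not fail, and it reaches $x^Ts\le\epsilon$ within*

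$$335\,\omega^{-1}n^{1/2+1/(q-1)}\lceil\log_2(4n/\epsilon)\rceil$$

*iterations. In particular, if $\eta\le\gamma\le10^{-4}$, the following bounds hold with absolute constants:*

(i) $\mathcal O(n^{1/2+2\eta}\log(n/\epsilon))$, *for $q=1/\eta$;*

(ii) $\mathcal O(\gamma^{-1/3}n^{1/2+10\eta/\log(1/\gamma)}\log(n/\epsilon))$, *for $q=\log(1/\gamma)/(9\eta)$.*

PROOF. We claim that $\operatorname{dist}(v,K)\le\omega\beta/2$ and $\|v\|\le2\sqrt n$ hold between outer iterations. Initially $v=e$. Halving $\mu$ multiplies $v$ by $\sqrt2$, after which the hypotheses of Lemma 4.2 hold. That lemma preserves them, and after $\lceil2/\rho\rceil$ steps it gives $\|v\|\le\frac32(1+\exp(-2))\sqrt n\le2\sqrt n$. The claim follows.

After $k$ outer iterations, $x^Ts=\mu\|v\|^2\le4n2^{-k}$. Also $\lceil2/\rho\rceil\le335\sqrt n/(\omega\ell)$, which gives the general bound. In (i) we have $\omega=\exp(-3)$, and in (ii) we have $\omega=\gamma^{1/3}$. In both cases $\omega\ge200\gamma$ and $q\ge10$. □

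The next result shows that the lower bound of Section 5 needs the assumption that directions are unseen.

PROPOSITION 4.4. *Let $\eta\le\gamma\le10^{-4}$. If the method is also shown $\Delta x$ and $\Delta s$ with componentwise relative error $\eta$, then $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations suffice.*

PROOF. Replace $K$ by $\{z:z\ge e\}$ and put $\omega=\ell=1$. Instead of using (3.1), maintain a vector $h$ with $v+h\in K$ and $\|h\|\le\beta$, starting from $h=0$. The proof of Lemma 4.2 uses only these two properties of $h$. By (4.3), $v_++B\ge e$ and $\|B\|\le\beta/4$. The method can now compute a vector between $B$ and $2B$. It takes this vector as the next $h$, and multiplies it by $\sqrt2$ when $\mu$ is halved. The proof of Theorem 4.3 then applies. □

## 5. The lower bound

Let $1/\log n\le\eta\le\gamma\le1/2$, and let $n$ exceed a sufficiently large absolute constant. We first answer a given robust method without reference to any LO problem. Afterwards we construct a problem for which all the answers were admissible. Put

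$$L:=\log n,\quad\delta:=\frac\eta{20},\quad\sigma:=L^{-3},\quad M:=2^{48}\gamma^{-4},\quad J:=\Big\lfloor\frac L{8\log M}\Big\rfloor,$$

$$a_j:=(1-\delta)^j,\quad k_j:=\frac n{L^2M^{2j}},\quad\tau_j:=\frac{\delta a_j\sqrt{k_j}}{16},\quad T_0:=\frac{n^{1/2+10^{-4}\eta/\log(1/\gamma)}}{L^6}.$$

Using $\log M\le52\log(1/\gamma)$ and $a_J\le2n^{-\delta/(8\log M)}$, we find that $J\ge1$ and

$$k_J\ge n^{0.74},\quad a_J\ge n^{-0.01},\quad\tau_J\ge n^{0.35},\quad T_0\le\min\Big\{n^{0.51},\frac{\sigma\tau_0}{3a_J}\Big\}.\tag{5.1}$$

The adversary keeps vectors $z$ and $o$, initially $e$ and $0$, and shows $\bar x=z+o$ and $\bar s=z-o$. It also keeps disjoint sets of coordinates, called *groups*, on levels $0,\dots,j^*$. A level holds at most one *young* group and one *mature* group. Initially $j^*=0$, and there is a single young group, of age zero, with $\lceil k_0\rceil$ members.

To *draw* a group for level $j\ge1$, the adversary moves $\lceil k_j\rceil$ members of the mature group of level $j-1$ into a new young group of level $j$ and age zero. It resets $z_i:=a_j$ for each of them.

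An iteration with $r=0$ changes nothing if the same vectors are shown again, so we may assume that $r\ne0$. Iteration $t$ proceeds as follows.

1. Given $r$, put $\hat h:=r/(2z)$. From the young group of level $j^*$, remove a member $i_t$ with $|\hat h_{i_t}|\le\sigma\|\hat h\|/2$. We call it the *blocker*. Show as $\bar\alpha$ the maximal step size from $(\bar x,\bar s)$ along the *nominal direction*
$$\big(\hat h+\sigma\|\hat h\|\mathbf 1_{i_t},\ \hat h-\sigma\|\hat h\|\mathbf 1_{i_t}\big).$$

2. Given $\alpha$, put $\alpha_t:=\min\{\alpha,\bar\alpha\}$ and $h^t:=\alpha_t\hat h$. Add $h^t$ to $z$, and add $\sigma\|h^t\|\mathbf 1_{i_t}$ to $o$. If $\alpha\ge\bar\alpha$ or $t=\lfloor T_0\rfloor$, put $T:=t$ and stop.

3. Put $\nu_{j^*}:=\|h^t\|$. For $j<j^*$, let $\nu_j$ be the norm of $h^t$ restricted to the groups of level $j$. Increase the age of each group of level $j$ by
$$\chi_j^t:=\sum_{l=j}^{j^*}2^{j-l}\nu_l.$$
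Then remove from each such group every member $i$ for which the sum of $|h_i^u|$, over the iterations $u$ since it joined the group, exceeds $\delta a_j$.

4. Treat the levels $j=0,\dots,j^*$ in order. If level $j$ has a young group of age at least $\tau_j$, dissolve its mature group, if any, and declare the young group mature; if also $j\ge1$, draw a group for level $j$. Finally, if $j^*<J$ and level $j^*$ has a mature group, increase $j^*$ by one and draw a group for the new level.

At the start of an iteration, every member of a group of level $j$ has $o_i=0$ and $|z_i-a_j|\le\delta a_j$. Since the groups are disjoint, $\sum_j\nu_j^2\le2\|h^t\|^2$. Hence

$$\nu_j\le\chi_j^t\le2\|h^t\|,\qquad\chi^t_{j+1}\le2\chi^t_j,\qquad\sum_j(\chi_j^t)^2\le8\|h^t\|^2.\tag{5.2}$$

LEMMA 5.1. *The adversary can always carry out these steps. At most $20k_j/M$ coordinates are drawn from any group of level $j$, and*

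$$\|h^t\|\le\bar\alpha\|\hat h\|\le3a_{j^*}/\sigma,\qquad\sum_{t=1}^T\|h^t\|\le4\tau_0.\tag{5.3}$$

PROOF. We prove the estimates for as long as the steps can be carried out. The blocker has $\bar s_{i_t}\le(1+\delta)a_{j^*}$, and this value decreases at rate at least $\sigma\|\hat h\|/2$. This gives the first part of (5.3). In particular, $\chi_j^t\le6/\sigma\le\tau_J/8$, so a group of level $j$ matures at age at most $2\tau_j$.

The period during which $j^*=j<J$ is the youth of the first group of level $j$, and $\chi_j^t=\|h^t\|$ throughout it. These periods therefore contribute at most $\sum_j2\tau_j\le3\tau_0$ to the sum in (5.3). By (5.1), the remaining iterations contribute at most $3a_JT_0/\sigma\le\tau_0$.

A group of level $j\ge1$ is dissolved when its successor matures. The group of level $0$ ages by at most $2\|h^t\|$ per iteration. So no group of level $j$ gets older than $8\tau_j$. By (5.2) and the triangle inequality, the vector of sums tested in step 3 has norm at most $8\tau_j$. That step therefore removes at most $(8\tau_j/(\delta a_j))^2=k_j/4$ members from the group.

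Between two consecutive draws for level $j+1$, the numbers $\chi_{j+1}^t$ sum to at least $\tau_{j+1}$. By (5.2), a group of level $j$ supplies at most $1+16\tau_j/\tau_{j+1}\le17M$ draws, and so at most $20k_j/M$ coordinates. It also loses at most $T_0$ blockers.

Thus each group of level $j$ retains at least $k_j/2$ members. This exceeds both $\lceil k_{j+1}\rceil$ and $4/\sigma^2$, so draws and blockers are always available. □

Let $z^t$ be the value of $z$ at the start of iteration $t$. We say that coordinate $i$ is *masked* in iteration $t$ if it then belongs to a group from which it is later drawn. The next lemma replaces each reset by a slow drift $E$ that precedes it. The oscillation $W$ will make this drift an admissible error in (2.2).

LEMMA 5.2. *There are $n\times T$ matrices $E$ and $W$ with the following properties.*

(i) *We have $|E|\le\gamma|W|/4$ and $\|W^t\|_\infty\le n^{-1/3}\|h^t\|$. Moreover, $W_i^t=0$ unless $i$ is masked in iteration $t$.*

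(ii) *The quantity*

$$\Big|1+\sum_{u<t}(h_i^u+E_i^u)-z_i^t\Big|+\Big|\sum_{u<t}W_i^u\Big|$$

*is at most $4\delta z_i^t$ if $i$ is masked in iteration $t$, and is zero otherwise.*

(iii) *Put $P^t:=h^t+E^t$, $V^t:=W^t+\sigma\|h^t\|\mathbf 1_{i_t}$ and $\Lambda:=\operatorname{diag}(\|P^t\|)$. Then $\frac12\|h^t\|\le\|P^t\|\le\frac32\|h^t\|$, and*

$$\|V\Lambda^{-1}\|\le\gamma/320,\qquad\|\Lambda^{-1}V^TP^t\|\le3\sigma\|P^t\|.\tag{5.4}$$

PROOF. Consider a group of level $j$ from which something is drawn. Over the iterations of its youth, the numbers $\chi_j^t$ sum to at least $\tau_j$. Round the positive ones down to powers of two. Among the iterations with the same rounded value, pair the first with the second, the third with the fourth, and so on.

At most one iteration of each value is left unpaired, so the paired values sum to at least $\tau_j/2-12/\sigma\ge\tau_j/4$. Normalize them to weights $\pi_t$ with sum one, and give all other iterations weight zero. Then $\pi_t\le4\chi_j^t/\tau_j\le n^{-1/3}$.

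Let $i$ be drawn from this group, and let $\xi_i\in[0,2\delta a_j]$ be the amount by which the reset lowers $z_i$. For each pair $t<t'$, put

$$E_i^t=E_i^{t'}:=-\pi_t\xi_i,\qquad W_i^t=-W_i^{t'}:=\pm8\delta a_j\pi_t/\gamma.$$

The signs are uniformly random and independent over all coordinates, pairs and groups. No entry is defined twice, since a coordinate belongs to at most one group at a time. All remaining entries are zero.

The entries just defined satisfy $|W_i^t|\le512\chi_j^t/(\gamma\sqrt{k_j})$. So (i) follows from (5.1) and (5.2).

By the time $i$ is drawn, its entries in $E$ from this group sum to $-\xi_i$, which matches the reset, and its entries in $W$ sum to zero. Before that time, the partial sums of the former lie in $[-2\delta a_j,0]$. At any time, at most one pair of each rounded value is incomplete. Hence the partial sums of the latter have modulus at most $16\delta a_jn^{-1/3}/\gamma\le\delta a_j$. Since $z_i^t\ge(1-\delta)a_j$, this proves (ii).

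For (iii), put $\epsilon_0:=2^{-11}\gamma$. Each level has at most one young group, so Lemma 5.1 and (5.2) give

$$\|W^t\|^2\le\sum_j\frac{20k_j}M\cdot\frac{(512\chi_j^t)^2}{\gamma^2k_j}\le\epsilon_0^2\|h^t\|^2.$$

The bounds on $\|P^t\|$ follow.

We use the matrix Chernoff inequality [21] in the following form. If $X_i$ are independent positive semidefinite matrices of order $T$, with $\|X_i\|\le R_0$ and $\|\sum_i\mathbf EX_i\|\le\mu_0$, then $\|\sum_iX_i\|\le2\mu_0$ except with probability at most $T\exp(-\mu_0/(3R_0))$.

Let $\hat W$ have columns $W^t/\|h^t\|$. Its rows are independent and have squared norms at most $Tn^{-2/3}\le n^{-0.15}$. Each sign occurs in just two entries, so $\|\mathbf E\hat W^T\hat W\|\le2\epsilon_0^2$. Hence $\|\hat W\|\le2\epsilon_0$ with probability $1-o(1)$. By Hoeffding's inequality, with probability $1-o(1)$ we also have $|(\hat W^u)^TP^t|\le Ln^{-1/3}\|P^t\|$ for all $u$ and $t$.

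Fix signs with both properties. Since the blockers are distinct,

$$\|V\Lambda^{-1}\|\le2(2\epsilon_0+\sigma),\qquad\|\Lambda^{-1}V^TP^t\|\le2\big(\sqrt T\,Ln^{-1/3}+\sigma\big)\|P^t\|.$$

This gives (5.4). □

We would like $P+V$ and $P-V$ to be the matrices of primal and dual steps. For an LO problem their ranges must be orthogonal. We arrange this on spare coordinates.

Put $n':=\lceil n/4\rceil$. Choose a set $R$ of $2n'$ coordinates, outside the initial group, for which $\sum_t|h_i^t|\le1/2$. This is possible because, by (5.3), at most $(8\tau_0)^2\le n/L^2$ coordinates violate the inequality. The matrix $V$ vanishes on the rows in $R$.

LEMMA 5.3. *There are $n\times T$ matrices $F$ and $Q$, vanishing outside the rows in $R$, such that $|F|\le\gamma|Q|/4$, $\|Q^t\|_\infty\le L\|P^t\|/\sqrt n$, and*

$$(P+F+V+Q)^T(P+F-V-Q)=0.\tag{5.5}$$

PROOF. We first note a fact about a uniformly random unit vector in a subspace of $\mathbf R^{n'}$ of codimension at most $T$. With probability $1-o(1/n)$, all its entries have modulus at most $L/(4\sqrt{n'})$, and at least $n'/2$ of them have modulus at least $1/(5\sqrt{n'})$.

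To see this, write the vector as $\Pi\zeta/\|\Pi\zeta\|$, where $\zeta$ is standard Gaussian and $\Pi$ projects onto the subspace. Standard tail bounds give, with the stated probability,

$$n'/2\le\|\Pi\zeta\|^2\le3n'/2,\qquad\|\Pi\zeta\|_\infty\le L/6,\qquad\|\zeta-\Pi\zeta\|^2\le2n^{0.51},$$

and $|\zeta_i|\ge1/2$ for at least $0.6n'$ indices. All but $32n^{0.51}$ of these indices have $|(\Pi\zeta)_i|\ge1/4$, and the fact follows.

Split $R$ into halves $R'$ and $R''$. Let $Z_1$ be a uniformly random orthonormal $T$-frame in the space of vectors supported on $R'$ and orthogonal to the columns of $P$. Put

$$Q_1:=\tfrac12Z_1(P^TP)^{1/2}.$$

Each column of $Q_1$ has a uniformly random direction in this space. We can therefore fix $Z_1$ so that every $Q_1^t$ has entries of modulus at most $L\|P^t\|/(8\sqrt{n'})$, and at least $\|P^t\|/(10\sqrt{n'})$ on a set $R_t$ of size at least $n'/2$.

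Next choose $f^1,\dots,f^T$ successively. Consider the polytope of vectors supported on $R_t$, with entries in $[-1,1]$, that are orthogonal to the columns of $P$ and $Q_1$ and to $f^1,\dots,f^{t-1}$. A vertex has at least $n'/2-3T\ge n'/4$ entries equal to $\pm1$. Let $f^t$ be such a vertex scaled to unit length, so that $\|f^t\|_\infty\le2/\sqrt{n'}$. Let $Y$ have the orthonormal columns $\pm f^t$, and put

$$\kappa:=\gamma/160,\qquad F:=\kappa Y\Lambda,\qquad Q_2:=\kappa^{-1}Y\Lambda^{-1}V^TP.$$

By (5.4) and Hoeffding's inequality, the signs can be chosen so that, for all $t$,

$$\|Q_2^t\|_\infty\le\frac{6L\sigma\|P^t\|}{\kappa\sqrt{n'}}\le\frac{\|P^t\|}{20\sqrt{n'}}.$$

The column $F^t$ is supported on $R_t$, and its entries have modulus at most $\gamma\|P^t\|/(80\sqrt{n'})$. Therefore $|F|\le\gamma|Q_1+Q_2|/4$.

By (5.4), $V^TV\preceq\kappa^2\Lambda^2/4$ and $Q_2^TQ_2\preceq P^TP/4$. Hence

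$$G:=\tfrac34P^TP+\kappa^2\Lambda^2-V^TV-Q_2^TQ_2$$

is positive semidefinite, and $G_{tt}\le\|P^t\|^2$. Put $Q_3:=Z_3G^{1/2}$, where $Z_3$ is chosen like $Z_1$ but on $R''$, so that $\|Q_3^t\|_\infty\le L\|P^t\|/(4\sqrt{n'})$. Then $Q:=Q_1+Q_2+Q_3$ satisfies both entrywise bounds.

The ranges of $V,Q_1,Q_2,Q_3$ are mutually orthogonal, so

$$(V+Q)^T(V+Q)=P^TP+\kappa^2\Lambda^2=(P+F)^T(P+F).$$

Moreover, $(P+F)^T(V+Q)=P^TV+F^TQ_2=P^TV+V^TP$ is symmetric. These two facts give (5.5). □

THEOREM 5.4. *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $1/\log n\le\eta\le\gamma\le1/2$,*

$$\mathcal T(n,\eta,\gamma)>\frac{n^{1/2+10^{-4}\eta/\log(1/\gamma)}}{\log^6n}.$$

PROOF. Given a robust method, run the adversary and put

$$X:=P+F+V+Q,\qquad S:=P+F-V-Q.$$

By (5.5), there is a matrix $A$ with $\lfloor n/2\rfloor$ independent rows whose null space contains the columns of $X$ and whose row space contains those of $S$. Take $b:=Ae$, $c:=e$ and the starting point $(e,0,e)$. We show that

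$$x^t:=e+\sum_{u<t}X^u,\qquad s^t:=e+\sum_{u<t}S^u,$$

with directions $(X^t,S^t)/\alpha_t$, form an admissible run in which the method is shown exactly the adversary's answers.

Fix $t\le T$. Suppose first that $i$ is neither masked nor in $R$. By Lemma 5.2, the iterate in this coordinate equals the one shown, and the direction equals the nominal one. Since $o_{i_t}=0$ before the step, the left-hand side of (2.2) vanishes in this coordinate.

Now let $i$ be masked or in $R$. Then $\bar x_i=\bar s_i=z_i^t\ge a_J/2$ and $i\ne i_t$. We claim that

$$|x_i^t-z_i^t|,\ |s_i^t-z_i^t|\le4\delta z_i^t,\tag{5.6}$$

$$|X_i^t+S_i^t-2h_i^t|\le\tfrac\gamma4|X_i^t-S_i^t|,\tag{5.7}$$

$$|X_i^t-h_i^t|,\ |S_i^t-h_i^t|\le2n^{-1/3}\|h^t\|.\tag{5.8}$$

For masked $i$, these follow from Lemma 5.2. For $i\in R$, they follow from Lemma 5.3, the bound $z_i^t\ge1/2$, and

$$\sum_u\|P^u\|\le6\tau_0=\frac{3\delta\sqrt n}{8L}.\tag{5.9}$$

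By (5.6), the iterate is positive and the vectors shown are admissible. Since $\alpha_tr_i=2z_i^th_i^t$, inequalities (5.6) and (5.7) give

$$|s_i^tX_i^t+x_i^tS_i^t-\alpha_tr_i|\le\Big(4\delta+\frac\gamma4\Big)z_i^t\big(|X_i^t|+|S_i^t|\big)\le\gamma\big(s_i^t|X_i^t|+x_i^t|S_i^t|\big).$$

So (2.2) holds in every coordinate.

It remains to check $\bar\alpha$. The largest relative decrease of a variable in the nominal step is $\bar\varrho:=\alpha_t/\bar\alpha$, and $\bar\varrho\ge\sigma\|h^t\|/3$ by (5.3). By (5.6) and (5.8), each true relative decrease equals the nominal one multiplied by a factor in $[1-5\delta,1+5\delta]$, up to an additive error of at most $5n^{-0.32}\|h^t\|\le\delta\bar\varrho$. Hence $|\alpha_t/\alpha_{\max}-\bar\varrho|\le6\delta\bar\varrho$, which gives $|\bar\alpha/\alpha_{\max}-1|\le\eta$.

The method is deterministic, so on this problem it repeats the choices it made against the adversary. Suppose that the play ended with $\alpha\ge\bar\alpha$. Then some nominal variable reaches zero at step size $\bar\alpha$. Its coordinate is not in $R$, and no coordinate is masked in the last iteration. So the true variable reaches zero as well, and the method fails.

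Otherwise $T=\lfloor T_0\rfloor$. In either case, (5.5), Lemma 5.3 and (5.9) give, for all $t\le T+1$,

$$(x^t)^Ts^t=n+2\sum_{u<t}e^T(P^u+F^u)\ge n-2L\sqrt n\sum_u\|P^u\|\ge(1-\delta)n>n/2.$$

Thus the method does not halve the gap within $\lfloor T_0\rfloor$ iterations without failing. □

Theorems 4.3 and 5.4 together prove (1.3). They also determine the precision at which a nearly square-root bound becomes possible.

COROLLARY 5.5. *Fix $\gamma\le10^{-4}$ and let $0<\eta=\eta(n)\le\gamma$. Then $\mathcal T(n,\eta,\gamma)\le\sqrt n(\log n)^{\mathcal O(1)}$ if and only if $\eta=\mathcal O(\log\log n/\log n)$.*

PROOF. Sufficiency follows from Theorem 4.3(i) with $\epsilon=n/2$. Conversely, suppose that $\eta\log n/\log\log n\to\infty$ along a subsequence. Then Theorem 5.4 applies on that subsequence, and it shows that $\mathcal T/\sqrt n$ exceeds every fixed power of $\log n$. □

## 6. Concluding remarks

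Starting from the sensitivity of the doubly exponential kernel in [7], we have determined, up to a constant factor, how the exponent of the iteration bound in excess of $1/2$ depends on the precision. Within the class of robust methods this sensitivity cannot be avoided. For a fixed small matrix error, about $\log_2\log n$ significant bits of each variable are necessary for a nearly square-root bound, and they suffice for an $\mathcal O(\sqrt n\log(n/\epsilon))$ large-update bound.

We have counted Newton systems only, and we claim no new running times for particular data structures. The lower bound concerns a single halving of the gap. It does not cover randomized methods, or methods that choose the Newton matrix exactly. These cases remain open, as does the best constant in the exponent of (1.3).

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP", *SIAM J. Optim.* **16** (2005) 400–417.

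[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[3] Y. Q. Bai, M. El Ghami and C. Roos, "A new efficient large-update primal-dual interior-point method based on a finite barrier", *SIAM J. Optim.* **13** (2003) 766–782.

[4] Y. Q. Bai, M. El Ghami and C. Roos, "A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization", *SIAM J. Optim.* **15** (2004) 101–128.

[5] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time", *Proc. SODA* (2020) 259–278.

[6] J. van den Brand, Z. Song and A. Weng, "Computing flows in subquadratic space", arXiv:2605.09547 (2026).

[7] G. M. Cho, Y. Y. Cho and Y. H. Lee, "A primal-dual interior-point algorithm based on a new kernel function", *ANZIAM J.* **51** (2010) 476–491.

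[8] M. B. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time", *J. ACM* **68** (2021), Article 3.

[9] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Math. Program.* **113** (2008) 1–14.

[10] P. F. Dietz and D. D. Sleator, "Two algorithms for maintaining order in a list", *Proc. STOC* (1987) 365–372.

[11] J. Gondzio, "Convergence analysis of an inexact feasible interior point method for convex quadratic programming", *SIAM J. Optim.* **23** (2013) 1510–1527.

[12] N. K. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* **4** (1984) 373–395.

[13] Y. T. Lee and A. Sidford, "Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow", *Proc. FOCS* (2014) 424–433.

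[14] Y. T. Lee and S. S. Vempala, "Tutorial on the robust interior point method", arXiv:2108.04734 (2021).

[15] J. J. Moreau, "Proximité et dualité dans un espace hilbertien", *Bull. Soc. Math. France* **93** (1965) 273–299.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[17] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides", *Numer. Math.* **6** (1964) 405–409.

[18] J. Peng, C. Roos and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization", *Math. Program.* **93** (2002) 129–171.

[19] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and algorithms for linear optimization: an interior point approach* (Wiley, Chichester, 1997).

[20] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Ann. Oper. Res.* **62** (1996) 233–252.

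[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices", *Found. Comput. Math.* **12** (2012) 389–434.
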